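\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\cost}{\mathcal C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}

\title{Adaptation to Unknown Directions of Kernel Regularity\\ in Kernelised Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In more than one dimension, a translation-invariant kernel can be rough in some directions and smooth in others, and the resulting reproducing kernel Hilbert spaces (RKHSs) are not nested. We study how well a bandit algorithm can adapt when it knows neither the amount of regularity nor its directions. We summarise the Fourier decay of a kernel by an index $z$, which equals $d/\nu$ for the Mat\'ern-$\nu$ kernel and gives regret $T^{(1+z)/(2+z)+o(1)}$ when the kernel is known. On the $d$-dimensional torus, we prove an adaptivity lower bound in which $z$ is replaced by
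\[
z+\min\Big\{1,\ \tfrac14(d-3)_+\min(2z,1)\Big\},
\]
and we give an algorithm that matches it for all regret exponents in $[2/3,1]$. In this range, unknown directions cost nothing if $d\le3$ and have a polynomial price if $d\ge4$. If $d\ge7$ and $z\ge1/2$, they make explore-then-commit minimax optimal. The price remains when the decay rates are known, and no comparison of finitely many kernels reveals it. The same results hold for anisotropic H\"older classes.
\end{abstract}

\section{Introduction}
In a kernelised bandit problem, a learner repeatedly evaluates an unknown function from an RKHS and tries to keep its cumulative regret small. The optimal rate is governed by the regularity of the kernel, which is rarely known in advance. \citet{liu2023} showed that this ignorance is costly. On an interval, no algorithm is minimax optimal for two kernels with different integer Fourier decay rates, and for Mat\'ern kernels a model selection algorithm attains the resulting trade-off. They asked what happens in dimension $d>1$, and whether their lower bound is tight beyond the Mat\'ern family.

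Taken together, these questions lead to a different problem. When $d>1$, Fourier decay depends on direction. A reward may vary roughly with one combination of its inputs and smoothly with all others. A learner that does not know the kernel must then adapt to a continuum of RKHSs, none of which contains another. In nonparametric estimation, adapting to such structure does not affect the polynomial rate \citep{goldenshluger2009}. One might expect the same here, so that the trade-off between two kernels would be the only obstacle.

We show that the answer depends on the dimension. Let $z$ be the regularity index of Definition~\ref{def:index}, and put
\begin{equation}\label{eq:zeta}
p=\frac{(d-3)_+}{2},\qquad \zeta_d(z)=z+\min\big\{1,\ p\min(z,\tfrac12)\big\}.
\end{equation}
Our contributions are the following.
\begin{enumerate}
\item We prove that an algorithm with regret $T^m$ on one RKHS has regret exponent at least $1-m/(1+\zeta_d(z))$ on some RKHS of index $z$ (Theorem~\ref{thm:lower}). For $d\ge4$ this is strictly larger than the two-kernel bound $1-m/(1+z)$, which we prove for every kernel with a unimodal spectrum.
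\item We construct an algorithm that is given no kernel and no list of candidates. For $m\ge2/3$, it has exponent at most $\max\{m,1-m/(1+\zeta_d(z))\}$ simultaneously for all translation-invariant kernels (Theorem~\ref{thm:upper}). This determines all attainable profiles of exponents in $[2/3,1]$, in every dimension (Corollary~\ref{cor:frontier}).
\item We show that anisotropic H\"older classes with unknown axes have the same frontier (Corollary~\ref{cor:holder}).
\end{enumerate}
Table~\ref{tab} isolates the price of the directions by assuming that $z$ is known. Our lower bound also covers exponents below $2/3$, but we do not prove that it is tight there.

\begin{table}[ht]
\centering
\caption{Minimax Regret Exponents for Unimodal Kernels of Known Index $z\ge1$}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
& Known kernel & \multicolumn{5}{c|}{Unknown kernel (this work, Corollary~\ref{cor:frontier})}\\ \cline{2-7}
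& any $d$ & $d\le3$ & $d=4$ & $d=5$ & $d=6$ & $d\ge7$\\ \hline
General $z$ & $\frac{z+1}{z+2}$ & $\frac{z+1}{z+2}$ & $\frac{4z+5}{4z+9}$ & $\frac{2z+3}{2z+5}$ & $\frac{4z+7}{4z+11}$ & $\frac{z+2}{z+3}$\\ \hline
$z=1$ & $2/3$ & $2/3$ & $9/13$ & $5/7$ & $11/15$ & $3/4$\\ \hline
\end{tabular}
\end{table}

\paragraph{Relationship with Simple Regret.}
The price of the directions is specific to cumulative regret. A special case of our algorithm finds a $\Delta$-optimal action with about $\Delta^{-(2+z)}$ evaluations in every dimension, as if the directions were known (Section~\ref{sec:search}). A learner that pays for its evaluations wants to explore near the maximisers. That region can be thin and curved, and curvature allows a ridge of unknown direction to hide in it.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setting} sets up the problem. Section~\ref{sec:lower} contains the lower bound and Section~\ref{sec:upper} the algorithm. Section~\ref{sec:holder} treats H\"older classes, and Section~\ref{sec:discussion} lists what remains open. All proofs are in the appendix.

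\section{Related Work}\label{sec:related}
\paragraph{Kernelised Bandit}
With a known kernel, regret $\tilde O(\sqrt{T\gamma_T})$ is attainable \citep{valko2013,li2022}, where the information gain $\gamma_T$ is controlled by the eigenvalues \citep{vakili2021}. \citet{scarlett2017} proved lower bounds for Mat\'ern and squared exponential kernels, and \citet{ma2026} give a general lower bound in terms of $\gamma_T$. \citet{lee2025} relate regret to the Fourier decay of known isotropic kernels. \citet{shekhar2022} obtain instance-dependent bounds by adding bumps in near-optimal regions, as we also do.

\paragraph{Adaptivity to Regularity}
The closest work is \citet{liu2023}. It builds on the lower bounds of \citet{locatelli2018} and \citet{hadiji2019} for H\"older classes. Hadiji's frontier is $\max\{m,1-m/(1+z)\}$, with $z$ the reciprocal of the H\"older exponent, and our change of measure follows these papers. Upper bounds for higher smoothness use general model selection \citep{agarwal2017,pacchiano2020,liu2021}. All these smoothness classes are isotropic. \citet{bull2015} adapts to the shape of a maximum along the coordinate axes, under an assumption on its local behaviour.

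\paragraph{Unknown Directions}
\citet{djolonga2013} and \citet{wang2016} study rewards that are constant along an unknown subspace. Our rewards vary in every direction, which is what creates the difficulty. \citet{dong2021} hide a ridge function in a cap of a round action set. Our lower bound uses this idea on a flat domain, where the reward itself supplies the curvature. \citet{hao2020} showed for sparse linear bandits that explore-then-commit can be optimal when the informative actions are expensive. Our frequency search is inspired by the filter-and-split method of \citet{kushilevitz1993}. Like the estimators of \citet{goldenshluger2009}, it relies on composing convolutions.

\section{Problem Setting}\label{sec:setting}
\paragraph{Problem Formulation}
The domain is the torus $\X=(\R/2\pi\Z)^d$, and functions on $\X$ are identified with periodic functions on $\R^d$. An algorithm $\A$ is given $d$ and the horizon $T$, and may randomise. In round $t$ it chooses $x_t\in\X$ and observes $f(x_t)$ plus independent standard Gaussian noise. With $f^*=\max f$, its expected regret is
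\[
R_T(f)=\E\sum_{t=1}^T\big(f^*-f(x_t)\big).
\]

\paragraph{Kernelised Bandit}
A translation-invariant kernel has the form $k(x,x')=\sum_{\omega\in\Z^d}\lambda(\omega)e^{i\ip{\omega}{x-x'}}$, where the \emph{spectrum} $\lambda$ is even, nonnegative and summable. Its RKHS norm is given by $\|f\|_k^2=\sum_\omega|\hat f(\omega)|^2/\lambda(\omega)$. The \emph{regret exponent} of $\A$ for $k$ is
\[
\theta_\A(k)=\inf\Big\{\theta\ge0:\ \sup_{\|f\|_k\le1}R_T(f)=O(T^\theta)\Big\}.
\]
Any other fixed radius gives the same results, and our algorithm does not use the radius.

We write $B$ for the closed Euclidean unit ball and $|K|$ for the volume of $K$. Ellipsoids are centred at the origin, and $E^\circ$ is the polar of $E$. Thus $|E||E^\circ|=|B|^2$.

\section{Main Result: Adaptivity Lower Bound}\label{sec:lower}
\subsection{An Index of Directional Regularity}
We first need a notion of Fourier decay that does not refer to any axes.

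\begin{definition}\label{def:index}
Let $\Omega_k(t)=\conv\big(B\cup\{\omega\in\Z^d:\lambda(\omega)\ge t\}\big)$ and
\[
\alpha(k)=\limsup_{t\to0}\frac{\log|\Omega_k(t)|}{\log(1/t)}.
\]
The \emph{index} of $k$ is $z(k)=2\alpha(k)/(1-\alpha(k))$ if $\alpha(k)<1$, and $\infty$ otherwise. The kernel is \emph{unimodal} if $\lambda$ extends to a positive even function on $\R^d$ whose superlevel sets are convex.
\end{definition}

A larger index means a rougher kernel. The Mat\'ern-$\nu$ spectrum $(1+|\omega|^2)^{-\nu-d/2}$ is unimodal, with $z=d/\nu$. The anisotropic Mat\'ern spectrum $(1+\sum_i|\ip{u_i}{\omega}|^{2s_i})^{-1}$, for an orthonormal frame $(u_i)$, has $\alpha=\sum_i1/(2s_i)$.

A kernel has at most $t^{-\alpha(k)+o(1)}$ eigenvalues above $t$. Hence $\gamma_T\le T^{\alpha(k)+o(1)}$, and a learner that knows $k$ attains the exponent $(1+z)/(2+z)$. Our algorithm uses the index only through the following approximation property.

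\begin{lemma}\label{lem:approx}
Let $z>z(k)$. There is $C$ such that, for every $e\in(0,1]$, some ellipsoid $\Omega\supset B$ with $|\Omega|\le Ce^{-z}$ has the following property. Every $f$ with $\|f\|_k\le1$ is uniformly within $e$ of a trigonometric polynomial with frequencies in $\Omega$.
\end{lemma}

\subsection{Lower Bound on Adaptivity to Directional Regularity}
For a unit vector $u$, let $\omega_\perp$ denote the component of $\omega$ orthogonal to $u$.

\begin{theorem}\label{thm:lower}
Suppose that $\theta_\A(k_0)\le m$ for some kernel $k_0$ with positive spectrum.
\begin{enumerate}
\item[(a)] Every unimodal kernel $k$ with $0<z(k)<\infty$ satisfies
\[
\theta_\A(k)\ge1-\frac{m}{1+z(k)}.
\]
\item[(b)] Let $d\ge3$ and $\nu,c>0$. For each unit vector $u$, let $k_u$ be a kernel whose spectrum satisfies
\begin{equation}\label{eq:rough}
\lambda_u(\omega)\ge c\,(1+|\ip u\omega|)^{-(2\nu+1)}\exp\big(-|\omega_\perp|^{1/2}\big).
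\end{equation}
Then, for almost every $u$,
\[
\theta_\A(k_u)\ge1-\frac{m}{1+\zeta_d(1/\nu)}.
\]
\end{enumerate}
\end{theorem}

For $d=1$ and Mat\'ern kernels, part (a) gives the exponent of \citet{liu2023}. With $k_0=k$, it shows that $(1+z)/(2+z)$ is optimal for every known unimodal kernel. Part (b) is the new obstruction. In it, the algorithm may know $\nu$ and the entire family $(k_u)$. The hard direction $u$ does not change with $T$.

\subsubsection{Proof Sketch}
For part (b), take a trigonometric polynomial whose maximisers form a strictly convex hypersurface. Its $\Delta$-optimal actions form a shell of thickness $\sqrt\Delta$. Add a ridge of height $\Delta$ and width $\delta\approx\Delta^{1/\nu}$, tangent to the shell, with normal $u$. The sum has bounded $k_u$-norm. If $u$ is uniformly random and $w=\max(\delta,\sqrt\Delta)$, an action at distance $t$ from the hypersurface meets the ridge with probability $O(\delta(t+w)^{p})$. The action costs about $t^2+\Delta$.

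When $d\ge4$, cheap actions are therefore less informative than expensive ones. Exploring inside the shell loses a factor $w^{-p}$, and exploring far from it loses a factor $\Delta^{-1}$. These are the two terms of the minimum in \eqref{eq:zeta}. The proof is in Appendix~\ref{app:lower}.

\subsubsection{Impossibility Result for Rotations of One Kernel}
Let $k_{\nu,u}$ be the kernel with spectrum
\begin{equation}\label{eq:extremal}
\min\big\{(1+|\ip u\omega|)^{-(2\nu+1)},\ \exp(-|\omega_\perp|^{1/2})\big\}.
\end{equation}
It has Mat\'ern-$\nu$ regularity along $u$ and is infinitely smooth across $u$. Its superlevel sets are cylinders of length of order $t^{-1/(2\nu+1)}$ and radius $\log^2(1/t)$. It is therefore unimodal with index $1/\nu$, and it satisfies \eqref{eq:rough}. Taking $k_0$ from the same family in Theorem~\ref{thm:lower}(b) gives the following.

\begin{corollary}\label{cor:rot}
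Let $d\ge4$ and $z=1/\nu$. Every algorithm satisfies
\[
\sup_u\theta_\A(k_{\nu,u})\ \ge\ \frac{1+\zeta_d(z)}{2+\zeta_d(z)}\ >\ \frac{1+z}{2+z}.
\]
\end{corollary}

For any finite set of directions, the smaller exponent is attained by running a known-kernel algorithm with the sum of the kernels. So no comparison of finitely many kernels can prove the corollary. Infinite smoothness is not essential either. The anisotropic Mat\'ern spectra with $s_1=\nu+1/2$ and $s_2=\dots=s_d=s$ satisfy \eqref{eq:rough}, and their index tends to $1/\nu$ as $s\to\infty$. They too have a polynomial price when $s$ is large.

\section{Upper Bounds of Adaptive Algorithms}\label{sec:upper}
\begin{theorem}\label{thm:upper}
For every $m\in(0,1]$ there is an algorithm $\A_m$, depending only on $d$, $m$ and $T$, such that every translation-invariant kernel $k$ of finite index satisfies
\[
\theta_{\A_m}(k)\le\max\Big\{m,\ 1-\frac{m}{1+\max\{1,\zeta_d(z(k))\}}\Big\}.
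\]
\end{theorem}

Call $\Theta:(0,\infty)\to[0,1]$ \emph{attainable} if one algorithm has $\theta_\A(k)\le\Theta(z(k))$ for all unimodal kernels with $0<z(k)<\infty$.

\begin{corollary}\label{cor:frontier}
A function $\Theta$ with values in $[2/3,1]$ is attainable if and only if
\[
\Theta(z)\ge1-\frac{\inf\Theta}{1+\zeta_d(z)}\qquad\text{for all }z>0.
\]
Moreover, if $\zeta_d(z)\ge1$, the smallest exponent that one algorithm attains for all unimodal kernels of index $z$ is $(1+\zeta_d(z))/(2+\zeta_d(z))$.
\end{corollary}

\subsection{Overview}
General model selection pays a power of the number of base algorithms, and resolving the directions requires polynomially many of them. Our algorithm instead grows an estimate of the spectrum from the inside. It fits polynomials on the cells dual to this estimate, and checks the fits against all possible directions at once. A failed check produces a point from which new frequencies can be located. This happens only $O(\log T)$ times.

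Throughout the section, $|f|\le1$. Fix $0<\eps\le1/(4d)$ and put
\[
\mu=T^{-\eps},\qquad r=\lceil4/\eps\rceil.
\]
All statements hold for $T\ge T_0(d,\eps)$. Constants $C,c$ and the word ``bounded'' may depend on $d$ and $\eps$. We write $a\lesssim b$ if $a\le\mu^{-c_d}b$ with $c_d$ depending on $d$ alone. This absorbs constants and powers of $\log T$.

Let $\rho$ be a signed measure of bounded total variation $\|\rho\|$. To \emph{measure $\int f\,d\rho$ to precision $e$}, we draw $Ce^{-2}\log T$ actions from $|\rho|/\|\rho\|$, multiply each reward by $\|\rho\|$ and by the sign of $\rho$ at the action, and average. By sub-Gaussian concentration, the error exceeds $e$ with probability at most $T^{-2}$. Lemma~\ref{lem:locate} and Proposition~\ref{prop:search} are stated on the event that all measurements are accurate.

\subsection{One Design for All Directions}
A set has \emph{bounded complexity} if it is a Boolean combination of a bounded number of polynomial inequalities of bounded degree. The next lemma is the source of the exponent $p$ in the upper bound.

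\begin{lemma}\label{lem:design}
Let $A\subset B$ be compact and of bounded complexity, and let $\tau,v\in[T^{-2},1]$. There is a set $X\subset A+\tau B$ with
\[
\#X\lesssim v^{-1}\max(\tau,v)^{-p}
\]
such that, for every $x_0\in A$, every ellipsoid $Q\subset B$ with $|Q|\ge v|B|$, and every polynomial $q$ of degree less than $r$,
\[
|q(x_0)|\le C\max_{x\in X\cap(x_0+Q)}|q(x)|.
\]
\end{lemma}

\subsection{Locating New Frequencies}
Fix an accuracy $\Delta\in[T^{-1/2},1/2]$ and a volume $V\in[1,T]$. We call $(\Delta,V)$ \emph{well-specified} if $f$ is uniformly within $\mu^2\Delta$ of a trigonometric polynomial $g$ whose frequencies lie in an ellipsoid $\Omega\supset B$ with $|\Omega|\le V$. The learner does not know $\Omega$.

Let $\chi$ be a smooth even function that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. For an ellipsoid $\Xi=LB$, let $S_\Xi$ multiply the Fourier coefficient at $\omega$ by $\chi(|L^{-1}\omega|)$. This is convolution with a measure whose total variation is bounded independently of $L$. A point $x$ is a \emph{witness against $\Xi$} if $|f(x)-S_\Xi f(x)|\ge\mu\Delta/2$.

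\begin{lemma}\label{lem:locate}
There is a procedure \textsc{Locate} that takes $\Delta$, $\Xi$ and a list of boundedly many points, uses $\lesssim\Delta^{-2}$ rounds, and returns an ellipsoid $E$. If $(\Delta,V)$ is well-specified and the list contains a witness against $\Xi$, then
\[
E\not\subset\Xi\qquad\text{and}\qquad E\subset\mu^{-1}\Omega.
\]
\end{lemma}

\subsection{Searching at One Accuracy}\label{sec:search}
The procedure $\textsc{Search}(\Delta,V,b)$ also receives a benchmark $b\in[-1,1]$. It uses one of two schedules $1=\eta_0>\dots>\eta_J=\Delta$. The \emph{direct} schedule has $J=1$, and the \emph{gradual} schedule has $\eta_j=\max(\mu^j,\Delta)$. In both cases $J$ is bounded. Their costs are defined as
\[
\cost_{\rm dir}(\Delta,V)=\frac V{\Delta^2},\qquad
\cost_{\rm grad}(\Delta,V)=\frac1{\Delta^2}+\frac V\Delta\min(V,\Delta^{-1/2})^p.
\]
The procedure starts with $H=B$ and runs as follows.
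\begin{enumerate}
\item Choose an ellipsoid with $H\subset\Xi\subset\sqrt d\,H$, and put $v=\mu^{2d}|\Xi|/V$. If $v>1$, or if there have been more than $3\log_2T$ restarts, return an arbitrary point.
\item Cover $\X$ by at most $C\mu^{-d}|\Xi|$ translates of $\mu\Xi^\circ$, called cells. In each cell, use affine coordinates in which the cell is $A_0=B$. For $j=0,\dots,J-1$, as long as $A_j\ne\emptyset$, do the following.
\begin{enumerate}
\item Take the design $X_j$ of Lemma~\ref{lem:design} for $A_j$ and $v$, with $\tau=1$ if $j=0$ and $\tau=\sqrt\Delta$ otherwise. Measure $f$ at its points, one at a time, to precision $e_j=\mu\eta_{j+1}$.
\item If $j\ge1$ and the measurement at some $x$ is below $b-8\eta_j$, stop measuring. Write $x=a+y$ with $a\in A_j$ and $|y|\le\sqrt\Delta$, and go to step 3 with the list $\{a-y,a,a+y\}$.
\item Seek a polynomial $P_j$ of degree less than $r$ that is within $2e_j$ of all measurements on $X_j$. If there is none, Helly's theorem gives boundedly many points of $X_j$ on which there is already none. Go to step 3 with these points.
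\item Put $A_{j+1}=\{x\in A_j:P_j(x)\ge b-\eta_{j+1}/2\}$.
\end{enumerate}
If all cells are completed, return a maximiser of $P_{J-1}$ over $A_{J-1}$ and over all cells. If all these sets are empty, return an arbitrary point.
\item Run \textsc{Locate} on the list, replace $H$ by $\conv(H\cup2^{d+1}E)$, and restart from step 1.
\end{enumerate}

\begin{proposition}\label{prop:search}
Let $\cost$ be the cost of the chosen schedule. For every $f$ with $|f|\le1$, \textsc{Search} uses $\lesssim\cost/\Delta$ rounds and satisfies $\sum_t(b-f(x_t))_+\lesssim\cost$. If $(\Delta,V)$ is well-specified and $b\le f^*\le b+4\Delta$, it returns a $\Delta$-optimal point. With the direct schedule, it uses $\lesssim V/\Delta^2$ rounds and needs no condition on $b$.
\end{proposition}

The last sentence and Lemma~\ref{lem:approx} give the simple regret claim of the introduction. Committing to the returned point, with $\Delta=T^{-1/(3+z)}$, gives the exponent $(2+z)/(3+z)$ as $\eps\to0$. By Corollary~\ref{cor:rot}, this is optimal when $d\ge7$ and $z\ge1/2$.

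\subsection{The Adaptive Algorithm}\label{sec:alg}
Let $\cost=\min(\cost_{\rm dir},\cost_{\rm grad})$. Start with $b=-1$ and an arbitrary incumbent action. For $\Delta=1/2,1/4,\dots$, as long as $\Delta^{-2}\le T^m$, do the following.
\begin{enumerate}
\item Take the largest $V\ge1$ with $\cost(\Delta,V)\le T^m$. Run $\textsc{Search}(\Delta,V,b)$ with the cheaper schedule, and let $x$ be its output.
\item Measure $f(x)$ to precision $\Delta/2$, with result $\hat y$. If $\hat y-\Delta/2>b$, set $b=\hat y-\Delta/2$ and make $x$ the incumbent.
\end{enumerate}
Play the incumbent in all remaining rounds. The run is stopped at time $T$ if it has not finished by then. The algorithm $\A_m$ is this procedure with the rewards divided by $\log T$, and with $\eps\to0$ slowly as $T\to\infty$.

\section{Connection with Adaptivity to H\"older Exponents}\label{sec:holder}
\citet{liu2023} found that RKHSs and H\"older spaces on an interval are equally hard to adapt to. This remains true when directions are involved. For an orthonormal frame $U=(u_i)$ and $\beta\in(0,\infty)^d$, let $\Sigma(\beta,U)$ consist of the periodic functions whose restrictions to lines parallel to $u_i$ have $C^{\beta_i}$ norm at most $1$, for each $i$. Give this class the index $z=\sum_i1/\beta_i$.

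\begin{corollary}\label{cor:holder}
Theorem~\ref{thm:upper} and Corollary~\ref{cor:frontier} hold with the classes $\Sigma(\beta,U)$ in place of RKHS balls, and with the same algorithms $\A_m$.
\end{corollary}

\section{Discussion}\label{sec:discussion}
The main gap concerns exponents below $2/3$. \textsc{Locate} may spend $\Delta^{-2}$ rounds on poor actions, and this dominates the regret when $\zeta_d(z)<1$. The minimax exponent for known $z$ therefore remains open for $z<1$ if $d\in\{2,3\}$, for $z<3/4$ if $d=4$, and for $z<2/(d-1)$ if $d\ge5$. Matching the lower bound there would require learning the directions from near-optimal actions.

Our upper bound uses the absence of a boundary, both for the convolutions and to thicken the near-optimal set. We have not proved it on the cube. We also determine exponents only, leaving factors $T^{o(1)}$ unresolved, and we make no claim of computational efficiency.

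Finally, the convex hull in Definition~\ref{def:index} can overstate the complexity of kernels that are not unimodal, such as additive kernels. Theorem~\ref{thm:upper} applies to them but need not be tight. Sums of ridge functions with unknown directions are a natural next case.

\appendix
\section{AUXILIARY}
\subsection{Standard Results}
We use the following facts.
\begin{description}
\item[John.] Every symmetric convex body $H\subset\R^d$ satisfies $E\subset H\subset\sqrt d\,E$ for some ellipsoid $E$.
\item[Bernstein.] If a trigonometric polynomial $g$ has frequencies in an ellipsoid $\Omega$ and $y\in\Omega^\circ$, then $\|\partial_y^jg\|_\infty\le\|g\|_\infty$ for all $j$.
\item[Remez] \citep{brudnyi1973}. For all $n,D$ there is $c>0$ such that, for every convex body $W\subset\R^n$ and every polynomial $P$ of degree at most $D$, we have $|P|\ge c\sup_W|P|$ on at least half of $W$ by volume.
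\item[Yomdin--Gromov] \citep{gromov1987,burguet2008}. A compact semialgebraic set $Z\subset2B$ of dimension at most $n$ is covered by the images of $C^r$ maps $(0,1)^n\to Z$ whose derivatives of orders $1$ to $r$ are bounded by $1$. The number of maps depends only on $d$, $r$ and the complexity of $Z$.
\item[Nets] \citep{haussler1987}. Let $\pi$ be a probability measure and $\sigma\in(0,1]$. For a family of sets of VC dimension $D$, some $C_D\sigma^{-1}\log(2/\sigma)$ points of the support of $\pi$ meet every member of measure at least $\sigma$. Sets of bounded complexity form a family of bounded VC dimension.
\end{description}
A convex body $H$ that contains $cB$ has at most $C|H|$ lattice points. Indeed, the unit cubes around these points lie in a fixed dilate of $H$.

\subsection{Proof of Lemma~\ref{lem:approx}}
Put $\alpha=z/(2+z)>\alpha(k)$. Then $|\Omega_k(t)|\le Ct^{-\alpha}$ for $t\le1$, so at most $Ct^{-\alpha}$ frequencies have $\lambda(\omega)\ge t$. Summing over dyadic levels gives $\sum_{\lambda(\omega)<t}\lambda(\omega)\le Ct^{1-\alpha}$. By Cauchy--Schwarz, deleting these frequencies changes $f$ by at most $Ct^{(1-\alpha)/2}$. Take $t=ce^{2/(1-\alpha)}$, and enclose $\Omega_k(t)$ in an ellipsoid by John's theorem. \qed

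\subsection{Change of Measure}
\begin{lemma}\label{lem:hide}
Let $R_T(f_0)\le R$, let $\Gamma=f_0^*-f_0$, and let $\iota\in(0,1]$. Suppose that a random function $h$ always satisfies $(f_0+h)^*\ge f_0^*+\Delta/2$, and that for every $x$,
\[
\E h(x)^2\le\iota\Big(\frac{\Gamma(x)}R+\frac1T\Big),\qquad \P\big(h(x)>\Delta/4\big)\le\iota.
\]
Then $R_T(f_0+h)\ge T\Delta/8$ with probability at least $1-4\sqrt\iota$ over $h$.
\end{lemma}
\begin{proof}
The Kullback--Leibler divergence between the laws of the run under $f_0$ and under $f_0+h$ is $\frac12\E_{f_0}\sum_th(x_t)^2$. Its mean over $h$ is at most $\iota$.

Let $N_h$ be the fraction of rounds with $h(x_t)>\Delta/4$. The mean of $\E_{f_0}N_h$ over $h$ is at most $\iota$. By the inequalities of Pinsker and Jensen, the mean of $\E_{f_0+h}N_h$ is at most $\iota+\sqrt\iota$. So $\E_{f_0+h}N_h\le1/2$ with probability at least $1-4\sqrt\iota$. Under $f_0+h$, every round not counted by $N_h$ costs at least $\Delta/4$.
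\end{proof}

\section{PROOFS OF RESULTS}
\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Fix $\eps>0$ and let $R=T^{m+\eps}$. We use the hypothesis only in this form: for large $T$, we have $R_T(f_0)\le R$ for all trigonometric polynomials $f_0$ of degree at most $2$ with sufficiently small coefficients. In this proof, constants may depend on everything except $T$, $\Delta$ and the random parameters of $h$.

\paragraph{Part (a): Function Construction.}
Write $z=z(k)$ and $\alpha=\alpha(k)$. For small $t$, unimodality gives $\lambda\ge t$ on all of $\Omega_k(t)$. Let $E=LB\subset\Omega_k(t)$ be the John ellipsoid, so that $E\supset d^{-1/2}B$. Let $t\to0$ along a sequence with $|E|=t^{-\alpha+o(1)}$.

Fix a nonnegative Schwartz function $\psi$ with $\psi(0)=1$ and Fourier transform supported in $B$. Put
\[
f_0(x)=\frac\Delta{4d}\sum_i\cos x_i,\qquad h_y(x)=\Delta\sum_{n\in\Z^d}\psi\big(L^\top(x-y+2\pi n)\big).
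\]
The Fourier coefficients of $h_y$ vanish outside $E$ and have modulus at most $C\Delta/|E|$. Hence
\[
\int_\X h_y^2\le C\Delta^2/|E|,\qquad\|h_y\|_k^2\le C\Delta^2/(t|E|).
\]
Take $\Delta=c(t|E|)^{1/2}$. Then $\|f_0+h_y\|_k\le1$ for small $t$, and $|E|=\Delta^{-z+o(1)}$. Also $(f_0+h_y)(y)\ge f_0^*+\Delta/2$. Let $T=\lceil\Delta^{-(1+z)/(m+2\eps)}\rceil$.

\paragraph{Part (a): Lower Bounding the Regret.}
Let $\rho=T^{-\eps'}$, with $0<\eps'\le\eps/4$ so small that the shortest semi-axis of $E^\circ$ is at most $\rho^2$. This is possible because that semi-axis is at most $C|E|^{-1/d}$ and $z>0$. The set $\rho B+\rho^{-1/(2d)}E^\circ$ lies in a box with one side $C\rho$ and all other sides $C\rho^{-1/(2d)}$. Its volume is at most $C\sqrt\rho$. Draw $y$ uniformly from the complement of its image in $\X$.

For every $x$, we have $\E h_y(x)^2\le C\Delta^2/|E|$, and hence $\P(h_y(x)>\Delta/4)\le C/|E|$. If $x$ is farther than $\rho$ from the origin of $\X$, then $\Gamma(x)\ge c\Delta\rho^2$. Otherwise the points $L^\top(x-y+2\pi n)$ are uniformly separated and have norm at least $\rho^{-1/(2d)}$. The decay of $\psi$ then gives $h_y(x)\le1/T$. So Lemma~\ref{lem:hide} applies with
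\[
\iota=C\Big(\frac{R\Delta}{\rho^2|E|}+\frac1{|E|}+\frac1T\Big).
\]
The first term is at most $T^{-\eps/2+o(1)}$, so $\iota\to0$. Therefore $\theta_\A(k)\ge1-(m+2\eps)/(1+z)$. Let $\eps\to0$.

\paragraph{Part (b): Function Construction.}
Write $z=1/\nu$ and $\zeta=\zeta_d(z)$, and work in $[-\pi,\pi]^d$. Let
\[
F(x)=\sum_i(1-\cos x_i)-\tfrac12,\qquad K=\{F\le0\}.
\]
Then $K\subset[-\pi/3,\pi/3]^d$, and $F$ is strongly convex near this cube. So $K$ is a convex body with a smooth boundary of positive curvature. With $t(x)$ the distance from $x$ to $\partial K$, we have $ct(x)\le|F(x)|\le Ct(x)$. Let $x_u$ be the point of $\partial K$ with outer normal $u$.

Fix an even function $\psi:\R\to[0,1]$ of Gevrey order $3/2$, equal to $1$ near $0$ and supported in $[-1,1]$. The Fourier transform of $\psi(|\cdot|)$ on $\R^{d-1}$ is then $O(\exp(-|\omega|^{1/2}))$. Put
\[
\Delta=T^{-(m+2\eps)/(1+\zeta)},\qquad\delta=C_1\Delta^z,\qquad w=\max(\delta,\sqrt\Delta).
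\]
Fix $a_0\in(0,1)$, and let $\mathbf e_1$ be the first coordinate vector. Draw $u$ uniformly from the unit vectors with $|u-\mathbf e_1|\ge a_0$. Independently, draw $\sigma$ uniformly from $[0,\sqrt\Delta]$. With $y=x_u+\sigma u$, define
\[
f_0(x)=-c_0F(x)^2+\frac\Delta8\sin x_1,\qquad
h(x)=\Delta\,\psi\Big(\frac{\ip u{x-y}}\delta\Big)\,\psi\big(|(x-y)_\perp|\big).
\]
For small $\Delta$, the support of $h$ lies inside $(-\pi,\pi)^d$, and we extend $h$ periodically. By \eqref{eq:rough},
\[
\|h\|_{k_u}^2\le C\Delta^2\delta^2\sum_{\omega\in\Z^d}\frac{(1+|\ip u\omega|)^{2\nu+1}}{(1+\delta|\ip u\omega|)^{2\nu+3}}\,e^{-|\omega_\perp|^{1/2}}\le C\Delta^2\delta^{-2\nu},
\]
with $C$ independent of $C_1$. The sum is comparable to an integral because the summand changes by a bounded factor on unit cubes.

Choose $C_1$ large and $c_0$ small. Then, for large $T$, we have $\|f_0+h\|_{k_u}\le1$, $R_T(f_0)\le R$ and $c_0F(y)^2\le\Delta/4$. Since $f_0^*\le\Delta/8$, we obtain $(f_0+h)(y)\ge5\Delta/8\ge f_0^*+\Delta/2$.

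\paragraph{Part (b): The Cost of an Informative Action.}
We claim that, if $h(x)\ne0$ for some choice of $(u,\sigma)$, then
\begin{equation}\label{eq:gap}
\Gamma(x)\ge c\,(t(x)^2+\Delta).
\end{equation}
Comparing with the point $x_{\mathbf e_1}=(\pi/3)\mathbf e_1$ gives\[
\Gamma(x)\ge c\,t(x)^2+\frac\Delta8\big(\sin(\pi/3)-\sin x_1\big).
\]
The point $x$ is within $t(x)$ of $\partial K$ and within $2w$ of the tangent plane at $x_u$. By positive curvature, $|x-x_u|\le C\sqrt{t(x)+w}$. The first coordinate of $x_u$ is at most $\pi/3-c$, because $|u-\mathbf e_1|\ge a_0$. So the second term is at least $c\Delta$ when $t(x)$ is below a small constant. Above that constant, the first term dominates. This proves \eqref{eq:gap}.

\paragraph{Part (b): The Chance of Meeting the Ridge.}
We claim that, for every $x$,
\begin{equation}\label{eq:meet}
\P(h(x)\ne0)\le C\delta\,(t(x)+w)^p.
\end{equation}
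Write $t=t(x)$ and $G(u)=\max_{x'\in K}\ip u{x'-x}$. The event requires $|G(u)+\sigma|\le\delta$, and hence $|G(u)|\le2w$. Given $u$, its probability is at most $2\delta/w$. It remains to show that $\P(|G(u)|\le2w)\le Cw(t+w)^p$.

Project the sphere radially onto the $2d$ facets of $[-1,1]^d$. This changes measures and values of the homogeneous function $G$ by bounded factors. On each facet $G\ge-Ct$, and $G$ is strongly convex there, uniformly in $x$, because $\partial K$ is smooth with positive curvature.

Use polar coordinates around the minimiser of $G$ on a facet. Along each ray, the derivative of $G$ at radius $s$ is at least $cs$. So on each ray the set $\{|G|\le Cw\}$ is empty or is an interval $[s_1,s_2]$ with $s_2^2-s_1^2\le Cw$ and $s_2^2\le C(t+w)$. As $d\ge3$,
\[
\int_{s_1}^{s_2}s^{d-2}\,ds\le s_2^{d-3}(s_2^2-s_1^2)\le Cw(t+w)^p.
\]
Integrating over the rays proves \eqref{eq:meet}.

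\paragraph{Part (b): Lower Bounding the Regret.}
For bounded $t$, we have $t^p/(t^2+\Delta)\le C\max(1,\Delta^{p/2-1})$. Since $w\ge\sqrt\Delta$, it follows that
\[
\frac{(t+w)^p}{t^2+\Delta}\le C\max(1,w^p/\Delta).
\]
Together with \eqref{eq:gap} and \eqref{eq:meet}, this gives, for all $x$,
\[
\E h(x)^2\le C\Delta\delta\max(\Delta,w^p)\,\Gamma(x)\le C\Delta^{1+\zeta}\,\Gamma(x).
\]
So Lemma~\ref{lem:hide} applies with $\iota=C(T^{-\eps}+\delta)$. The failure probabilities are summable along $T=2^n$. Use the same $u$ for all $n$. By Borel--Cantelli, almost every $u$ with $|u-\mathbf e_1|\ge a_0$ satisfies $\sup_{\|f\|_{k_u}\le1}R_T(f)\ge T\Delta/8$ for all large $T=2^n$. Finally, let $\eps$ and $a_0$ tend to zero along sequences. \qed

\subsection{Proof of Lemma~\ref{lem:design}}
\paragraph{Step 1: A Polynomial Hypersurface.}
Let $\phi:[-2,2]^{d-1}\to\R^d$ be a polynomial map of bounded degree and coefficients, and let $t_0\in[-1,1]^{d-1}$. Let $(u_i)$ be an orthonormal frame, and let $T^{-3}\le a_1\le\dots\le a_d\le1$. Put
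\[
\psi_i(t)=\ip{u_i}{\phi(t)-\phi(t_0)},\qquad W=\{t:|\psi_i(t)|\le a_i\text{ for all }i\}.
\]
We claim that every polynomial $P$ of bounded degree satisfies
\begin{equation}\label{eq:surface}
\big|\{t\in W:|P(t)|\ge c|P(t_0)|\}\big|\ge c\,\mu^d\,a_1^p\prod_{i=1}^da_i.
\end{equation}
By the Remez inequality, it suffices to map a convex body of this volume into $W$, by a volume-preserving injective polynomial map of bounded degree whose image contains $t_0$. Translate so that $t_0=0$. For $d=1$ the parameter space is a point and there is nothing to prove. For $d=2$, use the interval $|t|\le ca_1$. For $d\ge3$, put $\sigma=|\nabla\psi_1(0)|\le C$ and distinguish three cases.

\emph{Case $a_2\le\sqrt{a_1}$.} By Taylor's theorem, $W$ contains the convex body
\[
\big\{t:|t|\le c\sqrt{a_1},\ |\ip{\nabla\psi_i(0)}t|\le a_i/2\text{ for all }i\big\}.
\]
One-dimensional marginals of a symmetric convex body are even and unimodal. So the $i$th constraint retains a fraction at least $c\min(1,a_i/\sqrt{a_1})$ of the volume. The volume is thus at least $ca_1^{-1/2}\prod_i\min(a_i,\sqrt{a_1})$. The first two factors of the product equal $a_1$ and $a_2$, and each other factor is at least $a_i\sqrt{a_1}$. This gives \eqref{eq:surface}.

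\emph{Case $a_2>\sqrt{a_1}\ge\sigma$.} Here $W$ contains the ball of radius $c\sqrt{a_1}$, whose volume is $ca_1^{1+p}$.

\emph{Case $\ell:=\min(a_2,\sigma)>\sqrt{a_1}$.} Rotate so that $\nabla\psi_1(0)$ points along the last coordinate, and write $t=(t',t_{d-1})$. The function $\psi_1(\sigma\,\cdot)/\sigma^2$ has unit gradient at $0$ and bounded higher derivatives. By the implicit function theorem, $\psi_1$ vanishes on a graph $t_{d-1}=\gamma(t')$ over $|t'|\le c\sigma$, where $\gamma(0)=0$ and $|D^j\gamma|\le C\sigma^{1-j}$ for $j\le r$. On $|t'|\le c\mu\ell$, the Taylor polynomial $\tilde\gamma$ of degree $r-1$ is within $C\mu^r\le CT^{-4}$ of $\gamma$. Consider the map
\[
(t',y)\mapsto(t',\tilde\gamma(t')+y),\qquad|t'|\le c\mu\ell,\quad|y|\le ca_1/\sigma.
\]
Since $a_1/\sigma\le\sqrt{a_1}\le\ell$, its image lies within a small multiple of $\ell$ from the origin. There $|\psi_i|\le a_2$ for $i\ge2$, and $|\nabla\psi_1|\le2\sigma$. Hence $|\psi_1|\le2\sigma(CT^{-4}+ca_1/\sigma)\le a_1$ on the image, which is therefore in $W$. Its volume is
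\[
c(\mu\ell)^{d-2}\frac{a_1}\sigma\ge c\mu^d\,a_1\,\frac\ell\sigma\,\ell^{d-3}\ge c\mu^d\,a_1a_2\,a_1^p.
\]
This proves \eqref{eq:surface}.

\paragraph{Step 2: The Design Measure.}
Let $D(x)$ be the distance from $x$ to the complement of $A+\tau B$. On $A$ we have $\tau\le D\le2$. For each $s=\tau(5/4)^j\le2$ with $j\ge0$, let $Z_s=\{D=s\}$. By quantifier elimination, $Z_s$ has bounded complexity.

The function $D$ decreases at unit rate along the segment to a nearest point of the closure of the complement. This has two consequences. First, $Z_s$ has empty interior, so its dimension is at most $d-1$. Second, every $x_0\in A$ is within $s/4$ of $Z_s$ for the value of $s$ with $s\le D(x_0)<5s/4$.

Cover $Z_s$ by Yomdin--Gromov maps on $(0,1)^{d-1}$. Cover $[T^{-4},1-T^{-4}]$ by $C/\mu$ intervals of length at most $\mu$ whose concentric doubles lie in $(0,1)$, using geometrically shrinking intervals near the ends. On each product of such intervals, replace each map by its Taylor polynomial of degree $r-1$ at the centre. Then rescale the product to $[-1,1]^{d-1}$. We obtain polynomial maps $\phi$ as in Step 1 such that
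\begin{itemize}
\item each $\phi([-2,2]^{d-1})$ lies within $T^{-3}$ of $Z_s$;
\item each point of $Z_s$ lies within $T^{-3}$ of some $\phi([-1,1]^{d-1})$.
\end{itemize}
There are at most $C\mu^{-d}$ pairs $(s,\phi)$ in total. Let $\pi$ be the law of $\phi(t)+\xi$, where the pair is uniform, $t$ is uniform in $[-2,2]^{d-1}$, and $\xi$ is uniform in $(s/2)B$. Since $s\ge T^{-2}$, the measure $\pi$ is supported in $A+\tau B$.

\paragraph{Step 3: Every Ellipsoid Receives Enough Mass.}
Fix $x_0$, $Q$ and $q$. Let $Q$ have axes $u_i$ and semi-axes $w_1\le\dots\le w_d\le1$, so that $w_1\ge\prod_iw_i\ge v$. Choose $s$, $\phi$ and $t_0\in[-1,1]^{d-1}$ with $|\phi(t_0)-x_0|\le s/3$. Put $\kappa=1/(32d)$ and
\[
a_i=\kappa\max(w_i,s),\qquad Y=\{y:|\ip{u_i}y|\le\kappa\min(w_i,s)\text{ for all }i\}.
\]
Let $\Pi$ be the projection onto the span of the $u_i$ with $w_i\ge s$. For $t\in W$ and $y\in Y$, define
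\[
x(t,y)=x_0+\Pi\big(\phi(t)-\phi(t_0)\big)+y.
\]
The $i$th coordinate of $x(t,y)-x_0$ has modulus at most $2\kappa w_i$, so $x(t,y)\in x_0+Q$. Moreover,
\[
|x(t,y)-\phi(t)|\le s/3+2\kappa s\sqrt d<s/2.
\]
Thus, given $(s,\phi,t)$, the design has density $cs^{-d}$ on $x(t,Y)$.

Apply \eqref{eq:surface} to $P(t)=q(x(t,0))$, noting that $P(t_0)=q(x_0)$. For each $t$ obtained, apply the Remez inequality to $y\mapsto q(x(t,y))$ on $Y$. Since $\max(w_i,s)\min(w_i,s)=w_is$, we get
\[
\pi\{x\in x_0+Q:|q(x)|\ge c|q(x_0)|\}\ \ge\ c\mu^{2d}a_1^p\,\frac{|Y|}{s^d}\prod_ia_i\ \ge\ c\mu^{2d}\,v\max(\tau,v)^p.
\]
The sets on the left have bounded complexity. A net for them is the required design. \qed

\subsection{Proof of Lemma~\ref{lem:locate}}
\paragraph{The Procedure.}
Put $M_0=I-S_\Xi$ and $E_0=T^2B$. All measurements have precision $\mu^2\Delta$. Measure $M_0f$ at the listed points, and let $x$ be the point with the largest absolute result. Fix a $\mu$-net of the unit sphere with at most $C\mu^{-d}$ points.

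At stage $j$ we have an operator $M_j$ and an ellipsoid $E_j=LB\supset B$. Call a net point $u$ \emph{admissible} if $|\ip u{L^{-1}\omega}|\le2\mu$ for all $\omega\in B$. For each such $u$, let $N_u$ multiply the Fourier coefficient at $\omega$ by $\chi(\ip u{L^{-1}\omega}/(2\mu))$. This is convolution with a measure on a line, whose total variation depends only on $\chi$. Measure $N_uM_jf(x)$.

If some result has modulus at least $\vartheta_{j+1}$, where $\vartheta_j=2^{-j-2}\mu\Delta$, accept one such $u$ and put $M_{j+1}=N_uM_j$. Let $E_{j+1}$ be an ellipsoid of volume at most $C\mu|E_j|$ that contains
\[
E_j\cap\{\omega:|\ip u{L^{-1}\omega}|\le4\mu\}.
\]
By admissibility, $E_{j+1}\supset B$. If no $u$ is accepted, return $E_j$.

Each stage multiplies the volume by at most $\sqrt\mu$, and the volume stays at least $|B|$. So there are at most $4d/\eps$ accepted stages. Consequently all the measures have bounded total variation, and the procedure uses $\lesssim\Delta^{-2}$ rounds.

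\paragraph{Correctness.}
Assume the hypotheses of the lemma. Each measurement differs from the corresponding value for $g$ by at most $C\mu^2\Delta$. This is less than $\vartheta_j/4$ at every stage. The measurement of $M_jf(x)$ has modulus at least $\vartheta_j$: for $j=0$ because the list contains a witness, and for $j\ge1$ by acceptance. Hence
\[
|M_jg(x)|\ge3\vartheta_j/4.
\]
We have $\Omega\subset E_0$, since $\Omega\supset B$ and $|\Omega|\le T$. By induction, the frequencies of $M_jg$ lie in $(\Omega\cap E_j)\setminus\Xi$. As $M_jg\ne0$, it follows that $E_j\not\subset\Xi$.

Now suppose that $\mu E_j\not\subset\Omega$. The symmetric convex body $L^{-1}(\Omega\cap E_j)\subset B$ then does not contain $\mu B$, so it lies in a central slab of half-width $\mu$. The net point $u$ nearest to the normal of this slab satisfies $|\ip u{L^{-1}\omega}|\le2\mu$ on $\Omega\cap E_j$, which contains $B$. So $u$ is admissible and $N_uM_jg=M_jg$. Its measurement has modulus at least $\vartheta_j/2=\vartheta_{j+1}$, and the procedure does not stop at stage $j$. The returned ellipsoid therefore lies in $\mu^{-1}\Omega$. \qed

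\subsection{Proof of Proposition~\ref{prop:search}}
\paragraph{Cost.}
Since $\Xi\supset B$, we have $v\ge c\mu^{2d}/V\ge T^{-2}$. The sets $A_j$ are compact and of bounded complexity, so Lemma~\ref{lem:design} applies. The number of cells times $v^{-1}$ is $\lesssim V$. In one pass through step 2, the designs of all cells therefore have $\lesssim V$ points for $j=0$, and $\lesssim V\min(V,\Delta^{-1/2})^p$ points for each $j\ge1$. Each point takes $\lesssim\eta_{j+1}^{-2}$ rounds. There are $O(\log T)$ passes and calls to \textsc{Locate}. This proves the bounds on the number of rounds, and the cost bound for the direct schedule.

In the gradual schedule, $\eta_{j+1}\ge\mu\eta_j$. Phase $0$ costs $\lesssim V$. In a phase $j\ge1$, a point that does not trigger step 2(b) has $f\ge b-9\eta_j$, so it costs $\lesssim\eta_j\eta_{j+1}^{-2}\lesssim1/\Delta$. At most one point per pass triggers step 2(b). That point costs $\lesssim\Delta^{-2}$, as does \textsc{Locate}. The total is $\lesssim\cost_{\rm grad}$.

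\paragraph{Accuracy of the Fits.}
Assume from now on that $(\Delta,V)$ is well-specified and, for the gradual schedule, that $b\le f^*\le b+4\Delta$. We show by induction over the restarts that
\begin{equation}\label{eq:inside}
H\subset2^{d+1}\mu^{-1}\Omega.
\end{equation}
This holds initially. It implies $\Xi\subset\mu^{-2}\Omega$, and hence $v\le1$.

Let $Q$ be the ellipsoid $\mu^3\Omega^\circ$, written in the coordinates of a cell. Then $Q\subset B$ and $|Q|/|B|=\mu^{2d}|\Xi|/|\Omega|\ge v$. By Bernstein's inequality, $g$ is within $C\mu^{3r}\le\mu^2\Delta$ of a polynomial $q_0$ of degree less than $r$ on any translate $x_0+Q$.

Suppose that a fit $P_j$ is found, and let $x_0\in A_j$. On $X_j\cap(x_0+Q)$ we have $|P_j-q_0|\le3e_j+2\mu^2\Delta\le4e_j$. Lemma~\ref{lem:design} gives
\begin{equation}\label{eq:fit}
|P_j(x_0)-f(x_0)|\le Ce_j\le\eta_{j+1}/2.
\end{equation}
Hence $f\ge b-\eta_{j+1}$ on $A_{j+1}$. In the gradual schedule no maximiser of $f$ is discarded, because $f^*\ge b$. In the direct schedule $A_{J-1}$ is the whole cell. In either case, if the pass is completed, \eqref{eq:fit} for $j=J-1$ shows that its output is $\Delta$-optimal.

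\paragraph{Every Failed Check Gives a Witness.}
The function $S_\Xi f$ is bounded and has frequencies in $2\Xi$. In the coordinates of a cell, its directional derivatives of order $n$ are therefore at most $C(2\mu)^n$.

In step 2(b), we have
\[
f(a+y)+f(a-y)-2f(a)\le(b-8\eta_j+e_j)+(b+4\Delta)-2(b-\eta_j)\le-\tfrac32\Delta.
\]
The same second difference of $S_\Xi f$ has modulus at most $C\mu^2\Delta\le\Delta/2$. So $|f-S_\Xi f|\ge\Delta/4$ at one of the three points.

In step 2(c), the Taylor polynomial of $S_\Xi f$ of degree $r-1$ is within $C\mu^r\le e_j/2$ of $S_\Xi f$ on $2B$. It misses one of the listed measurements by more than $2e_j$. At that point, $|f-S_\Xi f|\ge e_j/2\ge\mu\Delta/2$.

\paragraph{Termination.}
By Lemma~\ref{lem:locate} and the convexity of $\Omega$, step 3 preserves \eqref{eq:inside}. Moreover, $E$ contains a point $\omega\notin H$. The new hull contains the disjoint sets $\frac12H+n\omega$ for the integers $|n|\le2^d$, so its volume is at least $2|H|$. Since $|H|\le\mu^{-2d}V\le T^{3/2}$ throughout, there are fewer than $3\log_2T$ restarts. Thus step 1 never abandons the search, and some pass is completed. \qed

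\subsection{Proof of Theorem~\ref{thm:upper}}
We may round each measurement to a finite grid within its precision. The procedure then has finitely many states, so all its choices are measurable. For large $T$, dividing the rewards by $\log T$ gives $|f|\le1$ on the unit ball of $k$. This preserves Lemma~\ref{lem:approx} and costs a factor $\log T$ in regret.

At most $T$ measurements are started. If the last one is interrupted, complete it for the purpose of the analysis. With probability at least $1-1/T$ all of them are accurate, and the complementary event adds at most $2$ to the regret. On the accurate event, $b$ never decreases and never exceeds the value of the incumbent.

Fix $z>z(k)$ and put $\bar\zeta=\max\{1,\zeta_d(z)\}$. Let $C_k$ denote constants that depend only on $k$ and $z$. By Lemma~\ref{lem:approx}, the pair $(\Delta,V)$ is well-specified if $V\ge C_k(\mu^2\Delta)^{-z}$. The cost $\cost$ is nonincreasing in its first argument, so \eqref{eq:zeta} gives
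\[
\cost\big(\Delta,C_k(\mu^2\Delta)^{-z}\big)\le\cost\big(\mu^2\Delta,C_k(\mu^2\Delta)^{-z}\big)\le C_k(\mu^2\Delta)^{-(1+\bar\zeta)}.
\]
Hence every dyadic level with
\[
\Delta\ge\Delta_*:=C_k\,\mu^{-2}\,T^{-m/(1+\bar\zeta)}
\]
is scheduled and well-specified.

The condition $b\le f^*\le b+4\Delta$ holds at the first level. If it holds at a well-specified level, Proposition~\ref{prop:search} gives $f(x)\ge f^*-\Delta$. The update then gives $b\ge f^*-2\Delta$, which is the condition for the next level. So $f^*-b\le4\max(\Delta,\Delta_*)$ at every level, and $f^*-b\le4\Delta_*$ when the incumbent is finally played.

Now use $f^*-f(x_t)\le(f^*-b)+(b-f(x_t))_+$. At each level, the second term sums to $\lesssim T^m$. This includes the measurement of the output, because $\Delta^{-2}\le T^m$. Each level lasts $\lesssim T^m/\Delta$ rounds, and there are $O(\log T)$ levels. Therefore
\[
\sup_{\|f\|_k\le1}R_T(f)\le C_k\,T^{c_d\eps}\big(T^m+T^{1-m/(1+\bar\zeta)}\big)
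\]
whenever $T\ge T_0(d,\eps)$ and $T\ge C_k$. The threshold $T_0$ does not depend on $k$. We can thus let $\eps=\eps(T)\to0$ so slowly that $T\ge T_0(d,\eps(T))$ for all large $T$. Finally, let $z$ decrease to $z(k)$. \qed

\subsection{Proof of Corollary~\ref{cor:frontier}}
Suppose that $\Theta$ is attainable. Apply Theorem~\ref{thm:lower} with $k_0$ a Mat\'ern kernel of index $z_0$. For $d\le3$, use part (a) with a Mat\'ern kernel of index $z$. For $d\ge4$, use part (b) with the kernels \eqref{eq:extremal}. In both cases $\Theta(z)\ge1-\Theta(z_0)/(1+\zeta_d(z))$, and we take the supremum over $z_0$.

Conversely, let $m=\inf\Theta\ge2/3$. Then $1-m/2\le m$, so the bound of Theorem~\ref{thm:upper} equals $\max\{m,1-m/(1+\zeta_d(z))\}$, which is at most $\Theta(z)$.

For the last assertion, take $z_0=z$ in the lower bound and $m=(1+\zeta_d(z))/(2+\zeta_d(z))$ in the upper bound. \qed

\subsection{Proof of Corollary~\ref{cor:holder}}
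The multiplier $\chi(\ip{u_i}\omega/N_i)$ is convolution along $u_i$ with a Schwartz kernel of integral one whose higher moments vanish. It changes $f\in\Sigma(\beta,U)$ by at most $CN_i^{-\beta_i}$. Compose the $d$ multipliers with $N_i=Ce^{-1/\beta_i}$. The result is within $e$ of $f$, and its frequencies lie in a box of volume $Ce^{-z}$. This is the conclusion of Lemma~\ref{lem:approx}. Together with boundedness, it is all that the proof of Theorem~\ref{thm:upper} uses.

For the lower bound, every class $\Sigma(\beta,U)$ contains the trigonometric polynomials of degree at most $2$ with small coefficients. It can therefore replace the ball of $k_0$.

If $d\le3$, repeat the proof of Theorem~\ref{thm:lower}(a) with $E$ a ball of radius $c\Delta^{-z/d}$. By Bernstein's inequality, the functions constructed lie in the class with all $\beta_i=d/z$.

If $d\ge4$, take $s$ large and define $\nu$ by $1/\nu+(d-1)/s=z$. For large $C_1$ and small $c_0$ and $\Delta$, the functions in the proof of Theorem~\ref{thm:lower}(b) lie in $\Sigma((\nu,s,\dots,s),U)$ for every frame with $u_1=u$. This gives the lower bound with $\zeta_d(1/\nu)$, which tends to $\zeta_d(z)$ as $s\to\infty$. The proof of Corollary~\ref{cor:frontier} now applies. \qed

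\end{document}
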